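# A Counting Proof of the Epoch-Greedy Regret Bound for Contextual Multi-armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main theorem of Langford and Zhang (2007) on the Epoch-Greedy algorithm. The proof has three features:

1. It covers the full statement, with any hypothesis class and any sample-dependent epoch lengths.
2. It is a single count of rounds, valid in every run, with no split into good and bad events and no union bound.
3. It yields a stronger inequality, which can be $O(T^{2/3})$ when the original bound is at least $T$ for every choice of its parameters.

## 1 Introduction

In a contextual bandit problem, a player repeatedly sees a context, pulls one of $k$ arms, and learns the reward of that arm only. Epoch-Greedy divides time into epochs. Epoch $\ell$ consists of one round of uniform exploration, followed by $s_\ell$ rounds that exploit the empirically best hypothesis. Since $s_\ell$ may depend on the data, the time taken by $L$ epochs is random, and it may end before or after the horizon $T$.

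The main theorem on this algorithm compares each $s_\ell$ with a target $n_\ell$, where $T\le L+\sum_{\ell\le L}n_\ell$. It bounds the regret by $L$, plus the exploitation cost of $L$ epochs, plus a penalty for missed targets.

**Prior Work**. The following arguments are closest to ours.

1. Langford and Zhang (2007, Theorem 3.1) distinguish two events. If some target is missed, they bound the regret by $T$, and they bound the probability of this event by a union bound. If all targets are met, they show that $L$ epochs cover the horizon, and they compare the regret on this event with the expected regret of $L$ whole epochs. The survey of Zhou (2015, Theorem 4.10) uses the same division. We know of no other proof of the full statement.
2. Short analyses exist for explore-first and $\epsilon$-greedy variants (Agarwal et al., 2017; Slivkins, 2019; Foster & Rakhlin, 2023). Their exploration schedules do not depend on the data, so they do not give this theorem.
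3. Bounding regret by playing past the horizon is a familiar device. Langford and Zhang use it on their second event, and Rusmevichientong and Tsitsiklis (2010) use it for cycles of fixed lengths. Our contribution is a choice of extended horizon that works in all runs at once.

**What we do**. We let the algorithm play until round $L+\sum_{\ell\le L}\max(s_\ell,n_\ell)$ and count the rounds. Nothing from the literature is assumed.

1. Section 2 fixes the model.
2. Section 3 states and proves the theorem.
3. Section 4, which the proof does not need, recovers the $T^{2/3}$ rate and shows that the count is strictly stronger than the theorem.

## 2 Contextual bandits

We use the model of Langford and Zhang. All maps are assumed measurable, $I(\cdot)$ denotes an indicator, and $u_+=\max(u,0)$.

**Definition 2.1 (Contextual bandit problem)** *In round $t=1,2,\ldots$, a context $x_t$ and a reward vector $\vec r_t\in[0,1]^k$ are drawn from a fixed distribution $P$, independently of the past. The player sees $x_t$, picks $a_t\in\{1,\ldots,k\}$, and receives the coordinate $r_{a_t,t}$.*

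**Definition 2.2 (Regret)** *Let $\mathcal H$ be a set of maps from contexts to arms. Put $R(h)=\mathbf E_{(x,\vec r)\sim P}[r_{h(x)}]$ and $R^*=\sup_{h\in\mathcal H}R(h)$. The regret of an algorithm $\mathcal B$ is*

$$\Delta R(\mathcal B,\mathcal H,T)=\sum_{t=1}^T\big(R^*-\mathbf E\,r_{a_t,t}\big).$$

To *explore* is to pull a uniformly random arm, independently of everything drawn so far. Let $Q$ be the law of the resulting observation $(x,a,r_a)$. Write $Z_\ell$ for the observation in the $\ell$-th exploration round, and $Z_1^\ell=(Z_1,\ldots,Z_\ell)$.

The original proof and ours both use the next fact, a form of optional skipping (Doob, 1953). We verify it for completeness.

**Lemma 2.1** *If an algorithm explores infinitely often, and decides whether to explore from earlier rounds alone, then $Z_1,Z_2,\ldots$ are independent with law $Q$.*

**Proof** Let $t_\ell$ be the $\ell$-th exploration round. The event $\{Z_1^{\ell-1}\in A,\ t_\ell=t\}$ is determined before round $t$, so

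$$\Pr[Z_1^{\ell-1}\in A,\ t_\ell=t,\ Z_\ell\in B]=\Pr[Z_1^{\ell-1}\in A,\ t_\ell=t]\;Q(B).$$

Now sum over $t$. ∎

## 3 Counting rounds in the Epoch-Greedy algorithm

Figure 1 recalls the algorithm. Its parameter $s$ maps finite samples to nonnegative integers. The algorithm never consults $T$, so we may let it run forever.

> **Epoch-Greedy**$(s)$. For $\ell=1,2,\ldots$:
>
> 1. Explore for one round, obtaining $Z_\ell$.
> 2. Let $\hat h(Z_1^\ell)$ maximize $\sum_{(x,a,r)\in Z_1^\ell} r\,I(h(x)=a)$ over $h\in\mathcal H$.
> 3. Exploit for $s(Z_1^\ell)$ rounds, pulling the arm that $\hat h(Z_1^\ell)$ assigns to each context.

Figure 1: The algorithm of Langford and Zhang

**Definition 3.1 (Exploitation cost)** *Write $s_\ell=s(Z_1^\ell)$ and $\gamma_\ell=R^*-R(\hat h(Z_1^\ell))\ge0$. The exploitation cost of epoch $\ell$ is*

$$\mu_\ell(\mathcal H,s)=\mathbf E_{Z_1^\ell\sim Q^\ell}[s_\ell\gamma_\ell].$$

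**Theorem 3.1 (Langford & Zhang, 2007)** *If the nonnegative integers $T,L,n_1,\ldots,n_L$ satisfy $T\le L+\sum_{\ell=1}^Ln_\ell$, then*

$$\Delta R(\text{Epoch-Greedy},\mathcal H,T)\le L+\sum_{\ell=1}^L\mu_\ell(\mathcal H,s)+T\sum_{\ell=1}^L\Pr[s_\ell<n_\ell].\tag{1}$$

Real targets are covered too, because rounding $n_\ell$ up to a nonnegative integer does not change the event $s_\ell<n_\ell$. For a fixed schedule, the choice $n_\ell=s_\ell$ gives the corollary of the same paper.

**Corollary 3.1** *If each $s_\ell$ is a constant with $s_\ell\,\mu_\ell(\mathcal H,1)\le1$, then the regret is at most $2L$ whenever $T\le L+\sum_{\ell=1}^Ls_\ell$.*

**Proof** (of the main theorem) We may assume $n_\ell\le T$, since lowering a larger target to $T$ keeps the hypothesis and cannot increase the bound.

Give round $t$ the price $c_t=\gamma_\ell$ if it exploits in an epoch $\ell\le L$, and the price $c_t=1$ otherwise. Given the earlier rounds, $c_t$ is known, and the mean reward is $R^*-\gamma_\ell$ or at least $0\ge R^*-1$, respectively. Hence $R^*-\mathbf E\,r_{a_t,t}\le\mathbf E\,c_t$.

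Play until round

$$M=L+\sum_{\ell=1}^L\max(s_\ell,n_\ell).$$

In every run $M\ge T$, and the first $M$ rounds contain the first $L$ epochs. They therefore consist of $s_\ell$ rounds priced $\gamma_\ell$ for each $\ell\le L$, and $M-\sum_\ell s_\ell=L+\sum_\ell(n_\ell-s_\ell)_+$ other rounds priced $1$. As prices are nonnegative,

$$\Delta R(\text{Epoch-Greedy},\mathcal H,T)\le\mathbf E\sum_{t=1}^Mc_t=L+\sum_{\ell=1}^L\mathbf E[s_\ell\gamma_\ell]+\sum_{\ell=1}^L\mathbf E(n_\ell-s_\ell)_+.\tag{2}$$

Finally, $\mathbf E[s_\ell\gamma_\ell]=\mu_\ell(\mathcal H,s)$ by Lemma 2.1 above, and $(n_\ell-s_\ell)_+\le T\,I(s_\ell<n_\ell)$. ∎

All three terms of the theorem come from one exact count. No expectation is restricted to a good event, so no such restriction has to be removed later. No stopping theorem is needed either, because $M$ enters only through the pointwise inequality $\sum_{t\le T}c_t\le\sum_{t\le M}c_t$.

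The assumption $n_\ell\le T$ was used only in the last line, so (2) holds for all targets allowed in the theorem. It says that a missed target costs only the number of rounds by which it was missed.

## 4 Examples

We apply the bounds to one fixed schedule and one sample-dependent schedule. In both, $k\ge2$, $2\le m=|\mathcal H|<\infty$, and

$$S=k\ln m,\qquad b_\ell=\Big\lfloor\tfrac12\sqrt{\ell/S}\Big\rfloor,\qquad L_0=\big\lceil(9ST^2)^{1/3}\big\rceil.$$

The targets $b_1,\ldots,b_{L_0}$ satisfy the hypothesis of Theorem 3.1, since

$$\sum_{\ell=1}^{L_0}(1+b_\ell)\ge\frac1{2\sqrt S}\int_0^{L_0}\sqrt u\,du=\frac{L_0^{3/2}}{3\sqrt S}\ge T.$$

### 4.1 Finite hypothesis space with a fixed schedule

We recover the worst-case rate of Langford and Zhang, using the standard exponential-moment bound for a finite maximum.

For $(x,a,r)\sim Q$, the variable $X_h=kr\,I(h(x)=a)$ lies in $[0,k]$, has mean $R(h)$, and has second moment at most $k$. Let $0<\lambda\le1/k$. Since $e^u\le1+u+u^2$ on $[0,1]$, we have $\mathbf E\,e^{\lambda X_h}\le e^{\lambda R(h)+\lambda^2k}$.

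Let $\hat R(h)$ be the average of $X_h$ over $Z_1^\ell$. The hypothesis $\hat h=\hat h(Z_1^\ell)$ maximizes $\hat R$, so $R^*\le\mathbf E\,\hat R(\hat h)$. With Jensen's inequality this gives

$$\mu_\ell(\mathcal H,1)\le\mathbf E\max_h\big(\hat R(h)-R(h)\big)\le\frac1{\lambda\ell}\ln\sum_h\mathbf E\,e^{\lambda\ell(\hat R(h)-R(h))}\le\frac{\ln m}{\lambda\ell}+\lambda k.$$

For $\ell\ge S$, the choice $\lambda=\sqrt{\ln m/(k\ell)}$ is allowed and gives $\mu_\ell(\mathcal H,1)\le2\sqrt{S/\ell}$. For $\ell<S$ the same bound follows from $\gamma_\ell\le1$.

Thus $b_\ell\,\mu_\ell(\mathcal H,1)\le1$. By Corollary 3.1, the schedule $s_\ell=b_\ell$ has regret at most $2L_0=O(T^{2/3}S^{1/3})$.

### 4.2 Finite hypothesis space with occasional short epochs

This example is built to separate (2) from (1). Take $k=2$. Set $s_\ell=0$ if the last $\lfloor\log_4\ell\rfloor$ exploration rounds all pulled arm 1, and $s_\ell=b_\ell$ otherwise. The first alternative has probability

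$$p_\ell=2^{-\lfloor\log_4\ell\rfloor}\in[\ell^{-1/2},\,2\ell^{-1/2}].$$

Apply (2) with $L=L_0$ and $n_\ell=b_\ell$. Since $s_\ell\le b_\ell\le\frac12\sqrt\ell$, we have $\mu_\ell(\mathcal H,s)\le1$ and $\mathbf E(n_\ell-s_\ell)_+=b_\ell p_\ell\le1$. The regret is therefore at most $3L_0=O(T^{2/3}S^{1/3})$.

In contrast, the right side of (1) is at least $T$ for every admissible choice of $L$ and the targets. This is immediate if $L\ge T$, or if some $n_\ell>b_\ell$, since that target is always missed. Otherwise each $\ell\le L$ with $n_\ell>0$ satisfies

$$T\Pr[s_\ell<n_\ell]\ge Tp_\ell\ge\sqrt\ell\ge n_\ell,$$

so the right side of (1) is at least $L+\sum_\ell n_\ell\ge T$.

## 5 Conclusion

The regret theorem for Epoch-Greedy follows from counting rounds up to one extended horizon. The original proof was already short, and we keep two of its ingredients: the independence of the exploration samples and the unit charge for exploring. Its two events, their separate estimates and the union bound are replaced by the single count (2), which also sharpens the result.

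The proof never uses that $\hat h$ maximizes empirical reward. Both bounds thus hold for any learner that maps the exploration samples to $\mathcal H$, with $\mu_\ell$ defined for that learner.
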